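# Optimal Capacity of Sparse Neural Networks for Composable Associations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a sparse random network that must learn a long series of associations between sets of neurons, each from one presentation, so that the set excited by one association can trigger the next. For $n$ neurons of degree $d=n^{1/2}$, Valiant obtained capacity of order $n^{3/2}/\log^2 n$. He used one layer of relay neurons, with synapses so strong that a single input causes firing.**

We determine the best capacity over all mechanisms with bounded-precision synapses, in terms of the recall time $t$ and the maximum synaptic strength $1/h$. For fixed $h,t,\epsilon$ and $n^\epsilon\le d\le n^{1-\epsilon}$ it is, to within constant factors,

$$\min\left\{\frac{nd}{\log n},\ \frac{d^{\,2+1/h+\cdots+1/h^{t-1}}}{(\log n)^{1+1/h^{t-1}}}\right\}.$$

A one-shot local rule, the Cascade Mechanism, attains this value. The upper bound allows offline learning, inhibition and recurrence.

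With strong synapses we reach the optimal order $nd/\log n$ for all degrees down to order $\log^2 n$. This gains a logarithmic factor over Valiant's result at $d=n^{1/2}$, and a polynomial factor at every smaller power of $n$. With weaker synapses, unlimited time gives at most order $d^{2+1/(h-1)}/\log n$. We also determine the capacity, to within logarithmic factors, when the wiring may be designed.

***Keywords*—neural computation; neuroidal model; associations; capacity; bootstrap percolation**

## I. Introduction

A quantitative theory of memory should say how much can be learned with given resources, and which resource sets the limit. Valiant [V17] posed this question for the task of *association*: after learning $X\to Y$, the firing of a set $X$ of neurons should cause a set $Y$ to fire. Four of his requirements concern us here. (1) *One presentation* suffices to learn an association. (2) *Retention*: later learning does not destroy it. (3) *Speed*: recall takes few steps. (4) *Composability*: $X$ and $Y$ have the same size, and recall is accurate enough for $Y$ to trigger another association.

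The resources are the number $n$ of neurons, the degree $d$, the maximum synaptic strength $1/h$ as a fraction of the firing threshold, and the number $t$ of steps allowed for recall.

Valiant analyzed two mechanisms. Up to logarithmic factors, his Basic Mechanism has capacity $d^2$, with $t=1$ and weak synapses. His Expansive Mechanism, with $t=2$ and $h=1$, has capacity $nd$ when $d=n^{1/2}$, but is limited to about $d^3$ if all degrees are of order $d$. This leaves open whether sparser networks can reach $nd$, whether any mechanism can do so without strong synapses, and what intermediate strengths permit.

We answer these questions with one formula. Small sets use few synapses each, so high capacity calls for small sets. But a set must be large enough for its influence to reach an arbitrary neuron in $t$ steps. We compute the smallest such size, and show that at this size the synapses can be used with constant efficiency. The main difficulty is to control interference among many associations as their activity passes through several shared layers.

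## II. The Model of Computation

Our constructions use threshold units with unit delay and threshold 1. Their only learning rule is the one that [V17] implements in the neuroidal model [V94]. Our upper bounds apply to the following larger class.

**Definition 1** An *$(h,t)$-mechanism* on a directed graph has two stages. In *learning*, it examines the graph and the associations in any way, and leaves a *configuration* consisting of $b$ bits at each neuron and each edge. In *recall*, a set $X$ fires at time 0, and no other neuron does. A neuron outside $X$ may fire at time $j\ge1$ only if at least $h$ distinct in-neighbors have fired before time $j$. The *output* $O(X)$ is a set of neurons that have fired by time $t$. It is determined by the graph, the configuration and $X$. Both stages may also use random bits independent of the associations.

We take $b$ to be a sufficiently large constant. For general $b$ our upper bounds are multiplied by $b$.

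The firing condition holds whenever thresholds are at least 1 and weights are at most $1/h$. Negative weights and cycles are allowed. The condition excludes spontaneous firing and the accumulation of repeated spikes along one edge, either of which could make a weak synapse act as a strong one.

## III. Relations to Earlier Work

The closest work is [V17]. With modifiable weights $1/k$, where $k=\Theta(\log n)$, its Basic Mechanism has composable capacity of order $d^2/k^2$. Its main result, Theorem 3 with Corollary 3.1, gives order $n^{3/2}/\log^2n$ for the Expansive Mechanism at $d=n^{1/2}$. That paper allows a separate degree $D$ for edges into the relays and, under technical conditions, bounds this mechanism by $O(d^2D/k^2)$. Reaching $nd$ for small $d$ therefore needs about $n^2/d$ additional edges. We count all edges alike, so our comparisons take $D=d$. The only bound in [V17] covering all mechanisms is the counting bound $\tilde O(nd)$.

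The learning rule is that of Willshaw nets [WBLH69]. Graham and Willshaw [GW97] estimated their capacity under partial connectivity, and [GHLV16] contains rigorous results for full connectivity. Relay neurons are used in [V94, V05, FV09], and the Strong Synapse Hypothesis is from [V94]. Random expansion before a learned readout goes back to Marr [M69]; see also [BS14]. Several random layers are used in [V12] to regulate the number of active neurons. The invariant in our Theorem 1 is a quantitative form of the cover-free property of superimposed codes [KS64].

The spread of activity under threshold $h$ is bootstrap percolation. For undirected random graphs, Janson, Łuczak, Turova and Vallier [JLTV12] found the critical seed size and the doubly exponential growth above it. Our Proposition 3 adapts their methods, namely a reverse martingale and an exposure argument due to Scalia-Tomba [S85]. Einarsson, Lengler and Steger [ELS14] applied bootstrap percolation to one-shot association, using it for iterative retrieval of previously learned patterns. Our target sets have no such internal structure.

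Later work includes studies of memory formation in the neuroidal model [PCR24], and of sequences in a model with winner-take-all dynamics [DPV23]. Much larger capacities are known in models that are not confined to $nd$ pairwise synapses of bounded precision [LV26, ABLL26]. We know of no earlier improvement of the bounds of [V17] in its own setting.

## IV. Random Networks and Random Items

Write $p=d/n$ and $L=\ln n$. Throughout, $\epsilon\in(0,1/2]$ is fixed, $L^2\le d\le n^{1-\epsilon}$, and $n$ is sufficiently large. A tilde on asymptotic notation hides powers of $L$.

The network $H_{n,d}$ has a set $V$ of $n$ *basis* neurons and a further $n$ *relay* neurons. Every ordered pair, loops included, is an edge independently with probability $p$. It contains both networks of [V17], with $D=d$. Outputs are subsets of $V$.

The *items* $Z_1,Z_2,\dots$ are uniformly random $r$-subsets of $V$, independent of each other and of the network. We require $1\le r\le n/2$.

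## V. Associations and Capacity

A *list* of $C$ associations has the form $X_i\to Y_i$, $1\le i\le C$, with $X_i=Z_{\sigma(i)}$ and $Y_i=Z_{\tau(i)}$. The maps $\sigma,\tau$ are fixed in advance, $\sigma$ is injective, and $\tau$ takes no value more than $m$ times. Unless stated otherwise $m=1$. This includes the composable lists of [V17], and also allows cycles.

**Definition 2** A mechanism *has capacity $C$* at item size $r$ if for every list of $C$ associations and every $i$,

$$\text{(A)}\quad \mathbb E|Y_i\setminus O(X_i)|<\frac1{2C},\qquad\qquad \text{(B)}\quad \mathbb E|O(X_i)\setminus Y_i|<\frac12 .$$

We write $C^*=C^*(n,d,h,t)$ for the largest capacity of an $(h,t)$-mechanism on $H_{n,d}$, over all $r$.

These are Valiant's two conditions, with the first summed over the neurons of $Y_i$. Our constructions satisfy a stronger one.

**Definition 3** A mechanism *has exact capacity $C$* if for every list of $C$ associations, with probability at least $1-n^{-3}$, we have $O(X_i)=Y_i$ for all $i$.

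This implies (A) and (B) when $rC\le n^2$, as will always be the case.

## VI. The Cascade Mechanism

Put $V_0=V$, and choose disjoint layers $V_1,\dots,V_\ell$ of relay neurons, of sizes $n_1,\dots,n_\ell$. Layer $j$ has an integer parameter $h_j\ge1$ and a probability $p_j\le p$.

Before any item is seen, each edge from $V_{j-1}$ to $V_j$ is *retained* independently with probability $p_j/p$. Retained edges have the permanent weight $1/h_j$. The edges from $V_\ell$ to $V$ are modifiable and start at weight 0. All other edges have weight 0 permanently.

Define $\Phi_0(X)=X$, and let $\Phi_j(X)$ be the set of neurons of $V_j$ with at least $h_j$ retained edges from $\Phi_{j-1}(X)$. This is the set that fires $j$ steps after $X$. *To learn $X\to Y$, fire $X$. After $\ell$ steps, each neuron of $Y$ sets to $1/k$ the weight of every edge reaching it from a firing neuron of $V_\ell$.*

The output of recall is the set that fires at time $\ell+1$. This is an $(h,\ell+1)$-mechanism whenever $k$ and all the $h_j$ are at least $h$. The Basic Mechanism is the case $\ell=0$, and the Expansive Mechanism is the case $\ell=h_1=1$.

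Only one layer is active at any time. Hence if all outputs are exact, a chain of associations of any length is evaluated correctly with no further control.

## VII. Relations Among $n,d,r,h,t$

We first describe informally the quantities that will appear. For every target to receive input reliably, about $L/p$ neurons must be active just before the last step. A set of $x<1/p$ active neurons excites about

$$g(x)=n(px)^h$$

others, up to a factor depending on $h$. Working backwards, we define $\rho_1=L/p$ and $g(\rho_{s+1})=\rho_s$. Solving the recurrence gives

$$\rho_t=\frac nd\,d^{-\alpha}L^{h^{1-t}},\quad\text{where }\alpha=\sum_{j=1}^{t-1}h^{-j},\qquad\text{and}\qquad \frac{\rho_s}{\rho_{s+1}}\ge d^{\,h^{-s}}\ge1. \tag{1}$$

The smallest usable item size will be of order $\max(1,\rho_t)$. Specifying a target takes about $rL$ bits, and the network holds about $nd$ bits. This suggests the capacity

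$$\Gamma=\frac{nd}{L\max(1,\rho_t)}=\min\left\{\frac{nd}{L},\ \frac{d^{2+\alpha}}{L^{1+h^{1-t}}}\right\}.$$

## VIII. Summary of Results

Our main result is that this estimate is correct (Corollaries 1.1, 1.2 and 2.1).

**(I)** *For fixed $h,t\ge1$ and $n^\epsilon\le d\le n^{1-\epsilon}$, we have $C^*=\Theta(\Gamma)$, and the Cascade Mechanism has exact capacity of this order. If $h$ is fixed and $t$ varies arbitrarily with $n$, then $\Omega(\Gamma/L^5)\le C^*\le O(\Gamma)$. The factor $L^5$ can be omitted if $h=1$ or $\rho_t\ge L^5$.*

At $d=n^{1/2}$ this gives the following capacities, up to logarithmic factors.

| | $t=1$ | $t=2$ | $t=3$ | unlimited $t$ |
|---|---|---|---|---|
| $h=1$ | $n$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ |
| $h=2$ | $n$ | $n^{5/4}$ | $n^{11/8}$ | $n^{3/2}$ |
| $h=3$ | $n$ | $n^{7/6}$ | $n^{11/9}$ | $n^{5/4}$ |

In the first row, Valiant's $n^{3/2}/L^2$ is optimal among all two-step mechanisms. A third step raises the capacity to $n^{3/2}/L$. At $d=n^{1/4}$, where two steps give less than $n^{3/4}$, five steps give order $n^{5/4}/L$. Much sparser networks also reach the counting bound (Corollaries 1.1 and 2.2):

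**(II)** *There is a constant $K_0$ such that for $K_0L^2\le d\le n^{1-\epsilon}$ and $h=1$, exact capacity $\Theta(nd/L)$ is achieved in $O(\log n/\log d)$ steps. Both the capacity and the time are of optimal order.*

Time cannot replace synaptic strength (Corollaries 1.2 and 2.3):

**(III)** *For $n^\epsilon\le d\le n^{1-\epsilon}$, $2\le h\le L$ and every $t$, we have $C^*=O(d^{2+1/(h-1)}/(hL))$. For fixed $h$ and $d\le(n/L^5)^{1-1/h}$, this is attained in $O(\log\log n)$ steps. For $h=\Theta(L)$, the Basic Mechanism is optimal to within a constant factor.*

This proves a form of the Strong Synapse Hypothesis for all mechanisms covered by Definition 1. A similar limitation holds for every wiring (Theorems 3 and 4):

**(IV)** *For fixed $h,t$ and $n^\epsilon\le d\le n^{1-\epsilon}$, the best capacity over all networks on $2n$ neurons with in-degrees and out-degrees at most $d$ is $\tilde\Theta(\min\{nd,\ d^{2+(t-1)/h},\ d^2n^{1/h}\})$.*

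All our positive results also hold for many-to-one lists with $m$ up to a constant times $d/L^2$. An extension of the results of [V17] to moderate $m$ is stated there without proof. We have not optimized constants.

## IX. Some Probabilistic Inequalities

**Proposition 1** (Chernoff bounds) *Let $B$ be a sum of independent random variables in $[0,1]$, and let $0<\theta\le1$.*

*(i) If $\mathbb EB\le\mu$ then $\Pr[B\ge(1+\theta)\mu]\le e^{-\theta^2\mu/3}$.*

*(ii) If $\mathbb EB\ge\mu$ then $\Pr[B\le(1-\theta)\mu]\le e^{-\theta^2\mu/2}$.*

*(iii) If $\mathbb EB\le x/8$ then $\Pr[B\ge x]\le (e/8)^x\le e^{-x}$.*

We also use $1-x\ge e^{-2x}$ for $0\le x\le1/2$. Let $\pi_h(w,x)$ be the probability of at least $h$ successes in $w$ independent trials of success probability $x$. It is nondecreasing in $w$ and continuous in $x$.

**Proposition 2** *(i) If $2h\le w\le w'$ then $\pi_h(w',x)\le(w'/w)^{2h-1}\pi_h(w,x)$.*

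*(ii) If $w\ge h$ then $c_h\min(1,wx)^h\le\pi_h(w,x)\le(wx)^h/h!$, where $c_h=(4h)^{-h}$.*

**Proof** (i) Given at least $h$ successes in $w'$ trials, mark $h$ of them. A random set of $w$ trials contains the marked ones with probability $\binom wh/\binom{w'}h$. Hence

$$\pi_h(w',x)\le\pi_h(w,x)\prod_{i=0}^{h-1}\frac{w'-i}{w-i}.$$

The first factor is $w'/w$. Each of the others is at most $1+2(w'-w)/w\le(w'/w)^2$.

(ii) The upper bound is a union bound. For the lower bound, form $h$ disjoint groups of at least $w/(2h)$ trials. Each contains a success with probability at least $1-e^{-wx/(2h)}\ge\min(1,wx)/(4h)$. ∎

For $X\subset V$, put $S_0=X$, and let $S_{j+1}$ consist of $X$ and all neurons with at least $h$ in-neighbors in $S_j$. These sets increase with $j$. By induction, whatever an $(h,t)$-mechanism fires by time $j$ on input $X$ lies in $S_j$. Put $\beta=\epsilon/32$.

**Proposition 3** *Fix $X\subset V$ of size $r\le n/2$, and any $h\ge1$. With probability at least $3/4$ over $H_{n,d}$, both of the following hold for all $j\ge0$.*

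*(i) $|S_{j+1}|\le r+16n(p|S_j|)^h/h!$.*

*(ii) If $|S_j|\le\beta L/p$ then $|V\setminus S_{j+1}|\ge n^{1-\epsilon/2}/4$.*

**Proof** Reveal the out-neighborhoods of the neurons one at a time: first those of $S_0$, then those of $S_1\setminus S_0$, and so on. When the sets stop growing, continue with the remaining neurons. Break ties by a fixed order. The next neuron is always determined by what has been revealed. So the neighborhoods $N_1,\dots,N_{2n}$, in this order, are independent, and each contains each neuron independently with probability $p$. Every $S_j$ is an initial segment of the order.

Let $T_u$ be the least $i$ such that $u$ lies in $h$ of $N_1,\dots,N_i$, or $\infty$ if there is none. Let $M_i=|\{u:T_u\le i\}|$. Then $|S_{j+1}|\le r+M_{|S_j|}$.

The $T_u$ are independent, with $\Pr[T_u\le i]=\pi_h(i,p)$. Given all the values $\max(T_u,i+1)$, a neuron with $T_u\le i+1$ has $T_u\le i$ with probability $\pi_h(i,p)/\pi_h(i+1,p)$. Thus $M_i/\pi_h(i,p)$, for $i$ decreasing from $2n$ to $h$, is a nonnegative martingale of mean $2n$. By Doob's maximal inequality it never exceeds $16n$, with probability at least $7/8$. Also $M_i=0$ for $i<h$. Proposition 2(ii) now gives (i).

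For (ii), let $i_0=\lfloor\beta L/p\rfloor$. The number of basis neurons outside $X\cup N_1\cup\dots\cup N_{i_0}$ is binomial, with mean $(n-r)(1-p)^{i_0}\ge n^{1-\epsilon/2}/2$. By Proposition 1(ii) it is at least $n^{1-\epsilon/2}/4$ with probability $1-o(1)$. None of these neurons lies in $S_{j+1}$ if $|S_j|\le i_0$. ∎

## X. Realizing Associations in Random Networks: Possibilities

We first give sufficient conditions on the intended numbers $a_j$ of active neurons in the layers. The corollaries then choose these numbers. Fix $c\in(0,1]$, which plays the role of the margin $k'/k$ in [V17], and put

$$k=\lceil8L/c\rceil,\qquad a=\lceil4k/p\rceil .$$

Thus $4k\le pa\le5k$ and $a\ge Ln^\epsilon$.

**Theorem 1** *Let $\ell\ge0$, $n_1+\dots+n_\ell\le n$, $h_1,\dots,h_\ell\le h$ and $\Lambda=2h-1$. Let $r=a_0,a_1,\dots,a_\ell=a$ be integers, each at least $3h$. For a real number $q$ define*

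$$\xi_0=\frac1{L^3}+\frac{32}{\epsilon r}+\frac{30qr}{n},\qquad \xi_j=\sqrt{\frac L{a_j}}+\frac{qa_j}{n_j}\quad(1\le j\le\ell).$$

*Suppose that*

*(i) $a_j\le n_j\,\pi_{h_j}(a_{j-1},p)$ for $1\le j\le\ell$,*

*(ii) $6mL\le q\le d$, and*

*(iii) $\sum_{j=0}^\ell\Lambda^{\ell-j}\xi_j\le c/1200$.*

*Then for suitable $p_j$ the Cascade Mechanism has exact capacity $C=\lfloor qn/(8r)\rfloor$. More precisely, with probability at least $1-n^{-4}$, the firing of any $X_i$ delivers at least $k$ inputs of weight $1/k$ to every neuron of $Y_i$, and fewer than $ck$ to every other basis neuron.*

**Proof** By (i) and continuity, choose $p_j\le p$ with $n_j\pi_{h_j}(a_{j-1},p_j)=a_j$. For $y\in V$ let $Q_y=\{s:y\in Y_s\}$. For each pair $(i,y)$ define the *private set*

$$P_j(i,y)=\Phi_j(X_i)\setminus\bigcup_{s\in Q_y\setminus\{i\}}\Phi_j(X_s).$$

It consists of the neurons of layer $j$ that $X_i$ fires and that no other trigger of $y$ fires. There are at most $n^3$ pairs $(i,y)$. We show that almost all of $\Phi_j(X_i)$ is private in every layer.

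*Step 1: the items.* The number $|Q_y|$ is a sum of independent contributions in $[0,m]$, one from each item. Its mean is $Cr/n\le q/8$. By Proposition 1(iii) and condition (ii), it exceeds $q$ with probability at most $e^{-q/m}\le n^{-6}$.

Fix $(i,y)$. Condition on which items contain $y$, and on all items other than $X_i$. This determines $Q_y$; suppose that $|Q_y|\le q$. Since $\sigma$ is injective, it also determines $U=\bigcup_{s\in Q_y\setminus\{i\}}X_s$, and $|U|\le qr$. The set $X_i\setminus\{y\}$ is still uniformly random in $V\setminus\{y\}$, of size $r$ or $r-1$.

If $|X_i\cap U|>\xi_0r$, then $X_i\setminus\{y\}$ has at least $x=\lceil\xi_0r/2\rceil$ members in $U$, because $\xi_0r\ge2$. The probability of this is at most

$$\binom rx\left(\frac{2qr}n\right)^x\le\left(\frac{4eqr}{\xi_0n}\right)^x .$$

The base on the right is at most $4e/30<1/e$. If $\xi_0r\ge16L$, the probability is therefore at most $n^{-8}$. Otherwise $r<16L^4$, so the base is at most $64eL^7n^{-\epsilon}\le n^{-\epsilon/2}$. As $x\ge16/\epsilon$, the probability is again at most $n^{-8}$.

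So, except with probability $2n^{-5}$, all $|Q_y|\le q$ and all $|P_0(i,y)|\ge(1-\xi_0)r$. Fix items with these properties.

*Step 2: the relay layers.* Put $\delta_0=12\xi_0$ and $\delta_j=\Lambda\delta_{j-1}+12\xi_j$. By (iii), every $\delta_j\le c/100$. We show by induction on $j$ that, outside events of small probability,

$$|\Phi_j(X_i)|\le a_je^{\delta_j}\quad\text{and}\quad|P_j(i,y)|\ge a_je^{-\delta_j}\qquad\text{for all }i,y. \tag{2}$$

Step 1 gives the case $j=0$. Condition on the retained edges into the layers before $V_j$, and assume (2) for $j-1$. The retained edges into $V_j$ are still independent, each present with probability $p_j$.

By monotonicity and Proposition 2(i), for each $u\in V_j$ and each $s$,

$$\Pr[u\in\Phi_j(X_s)]\le e^{\Lambda\delta_{j-1}}a_j/n_j\le2a_j/n_j. \tag{3}$$

A neuron $u$ belongs to $P_j(i,y)$ if both of the following occur:

- it has at least $h_j$ retained edges from $P_{j-1}(i,y)$;
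- it lies in no $\Phi_j(X_s)$ with $s\in Q_y\setminus\{i\}$.

The second event depends only on edges from the sets $\Phi_{j-1}(X_s)$, which are disjoint from $P_{j-1}(i,y)$. The two events are therefore independent. We bound the first by Proposition 2(i), which applies because $|P_{j-1}(i,y)|\ge0.99a_{j-1}\ge2h$. We bound the second by (3) and a union bound. This gives

$$\Pr[u\in P_j(i,y)]\ge e^{-\Lambda\delta_{j-1}}\,\frac{a_j}{n_j}\left(1-\frac{2qa_j}{n_j}\right). \tag{4}$$

Different neurons $u$ have independent incoming edges. Apply Proposition 1(i) and (ii) with $\theta=6\sqrt{L/a_j}\le1/200$, taking $\mu$ to be $n_j$ times the first bound in (3) and the bound in (4), respectively. In both cases $\mu\ge0.9a_j$. So each of the following fails with probability at most $n^{-10}$:

$$|\Phi_j(X_i)|\le a_j\exp(\Lambda\delta_{j-1}+\theta),\qquad |P_j(i,y)|\ge a_j\exp\left(-\Lambda\delta_{j-1}-\frac{4qa_j}{n_j}-2\theta\right).$$

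These imply (2). Over all pairs and at most $n$ layers, the total failure probability is at most $2n^{-6}$.

*Step 3: the output.* Assume (2) for $j=\ell$. The edges from $V_\ell$ to $V$ have not yet been examined.

If $y\in Y_i$, every edge from $\Phi_\ell(X_i)$ to $y$ has weight $1/k$. The number of these edges is binomial, with mean at least $pae^{-\delta_\ell}\ge3.9k$. By Proposition 1(ii) it is less than $k$ with probability at most $e^{-k}\le n^{-8}$.

If $y\notin Y_i$, no edge from $P_\ell(i,y)$ to $y$ was ever raised. The inputs to $y$ are then at most the number of edges from $\Phi_\ell(X_i)\setminus P_\ell(i,y)$ to $y$. This number is binomial, with mean at most

$$pa\,(e^{\delta_\ell}-e^{-\delta_\ell})\le 5k\cdot2.1\,\delta_\ell\le ck/8 .$$

By Proposition 1(iii) it reaches $ck$ with probability at most $e^{-ck}\le n^{-8}$.

The three steps together fail with probability at most $3n^{-5}+2n^{-6}\le n^{-4}$. ∎

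Weights only increase. So on the same event, each association is recalled exactly at all times after it has been learned.

In the applications we take $q=\eta d/L$ for a small constant $\eta$. Then $qa/n=O(\eta)$, condition (ii) holds for $m\le\eta d/(6L^2)$, and the capacity is

$$C=\Omega\big(nd/(rL)\big). \tag{5}$$

For $\ell=0$ and $r=a$, the sum in (iii) is $O(\eta)+o(1)$. This recovers Valiant's $\Omega(d^2/L^2)$ and settles $t=1$. In the proofs below we assume $t\ge2$, and $K$ denotes a large integer constant.

**Corollary 1.1** *There is a constant $K_0$ such that for $d\ge K_0L^2$, $t\le L$ and $\Delta=\lfloor d/(16t)\rfloor$, the Cascade Mechanism with $h=1$ and at most $t$ steps has exact capacity*

$$\Omega\big(\min\{nd/L,\ d^2\Delta^{t-1}/L^2\}\big).$$

*In particular, $t=1+\lceil2L/\ln d\rceil$ steps give $\Omega(nd/L)$. If $d\ge n^\epsilon$, exact capacity $\Omega(\Gamma)$ is achieved for every $t$.*

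**Proof** For large $K_0$ we have $\Delta\ge\sqrt d\ge L$. Let $r=\max(K,\lceil a/\Delta^{t-1}\rceil)$, which is less than $a$. Let $\ell$ be least with $r\Delta^\ell\ge a$, so that $1\le\ell\le t-1$. Put $n_\ell=\lfloor n/2\rfloor$, and for $1\le j<\ell$ put

$$n_j=\lfloor n/(2t)\rfloor,\qquad a_j=\min(r\Delta^j,\lceil a/L\rceil).$$

For all $1\le j\le\ell$ we have $a_j\le\Delta a_{j-1}$. We also have $a_j\le n_j/4$, because $a=O(n/L)$. Proposition 2(ii) gives $n_j\pi_1(a_{j-1},p)\ge\min(n_j/4,\Delta a_{j-1})$, so (i) holds.

In (iii), $\Lambda=1$ and $\xi_0=O(1/K+\eta)+o(1)$. Since $a_j\ge\min(KL^j,n^\epsilon)$, the square roots sum to $O(K^{-1/2})+o(1)$. By minimality $r\Delta^{\ell-1}<a$, so

$$\sum_{1\le j<\ell}a_j\le\lceil a/L\rceil+2a/\Delta\le4a/L .$$

As $t\le L$, it follows that $\sum_{j=1}^\ell qa_j/n_j=O(qa/n)=O(\eta)$. Thus (iii) holds for large $K$ and small $\eta$, and (5) gives the first claim.

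For $t=1+\lceil2L/\ln d\rceil$ we have $\Delta^{t-1}\ge n$, and so $r=K$. If $d\ge n^\epsilon$, this value of $t$ is bounded, and it serves for all larger $t$ as well. For smaller $t$ we have $\Delta^{t-1}=\Theta(d^{t-1})$, which gives $\Omega(\Gamma)$. ∎

**Corollary 1.2** *Fix $h\ge2$ and let $d\ge n^\epsilon$. The Cascade Mechanism with weights at most $1/h$ and at most $t$ steps has exact capacity*

*(a) $\Omega(\Gamma)$ for each fixed $t$, and*

*(b) $\Omega\big(nd/(L\max(\rho_t,L^5))\big)$ for every $t$, with a constant independent of $t$, using at most $1+\log_hL$ steps.*

**Proof** Let $t_0=1+\lfloor\log_hL\rfloor$. For $t>t_0$, equation (1) gives $\rho_{t_0}/\rho_t\le d^{2/L}L^{h/L}=O(1)$. So we may assume $t\le t_0$. Take $\ell=t-1$ and all $h_j=h$. Then $2^\ell\le L$ and $\Lambda^\ell\le h^{2\ell}\le L^2$.

Put $x_j=\max(\rho_{t-j},L^5)$ for $0\le j\le\ell$, except that in case (a) we put $x_0=\max(\rho_t,1)$. Both $g(x)$ and $g(x)/x$ increase with $x$, and $x_{j-1}\ge\rho_{t-j+1}$. Hence, by (1),

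$$g(x_{j-1})\ge\max\big(\rho_{t-j},\ x_{j-1}\,d^{\,h^{j-t}}\big)\ge x_j .$$

For $j=1$ in case (a), the last step uses $d^{h^{1-t}}\ge L^5$, which holds because $h$ and $t$ are fixed.

Put $a_j=\lceil K2^jx_j\rceil$ for $0\le j<\ell$. Put $n_j=\lfloor n2^{-j-1}\rfloor$ for $1\le j<\ell$, and $n_\ell=\lfloor n/2\rfloor$. For large $K$ and all $1\le j\le\ell$, we have $a_j\le K2^{j+1}x_j$ and $n_j\ge n2^{-j-2}$. Moreover, for $0\le j<\ell$,

$$pa_j\le2KL\max\big((L/d)^{1/h},\,pL^5\big)\le n^{-\epsilon/(2h)}. \tag{6}$$

If $K\ge32/c_h$, Proposition 2(ii) and $h\ge2$ give

$$n_j\pi_h(a_{j-1},p)\ge2^{-j-2}c_h(K2^{j-1})^h\,g(x_{j-1})\ge c_hK^22^{j-4}x_j\ge a_j .$$

This is (i). We check (iii) term by term.

- By (6), the terms involving $qr/n$, or $qa_j/n_j$ with $j<\ell$, contribute $o(1)$.
- The square roots with $1\le j<\ell$ contribute at most $\sum_jL^2\sqrt{L/(K2^jL^5)}=O(K^{-1/2})$.
- The last layer contributes $\xi_\ell=O(\eta)+o(1)$.
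- The remainder is $\Lambda^\ell(L^{-3}+32/(\epsilon r))$. It is $O(1/K)+o(1)$ in case (a), and $o(1)$ in case (b), where $r\ge L^5$.

So (iii) holds for large $K$ and small $\eta$. Since $r=O(x_0)$, both claims follow from (5). ∎

## XI. Realizing Associations in Random Networks: Limitations

Part (a) of the next theorem sharpens the counting argument of [V17] by taking the item size into account. Parts (b) and (c) show that items cannot be too small. Here $h$ and $t$ may depend on $n$.

**Theorem 2** *Suppose that an $(h,t)$-mechanism on $H_{n,d}$ has capacity $C$ at item size $r$. Then*

*(a) $rC\log_2\frac n{r+2}\le34\,b\,nd+3$.*

*If also $C>3n^{\epsilon/2}$, then*

*(b) $r>\beta\,17^{1-t}\rho_t$ when $h=1$, and $r>\beta\rho_t/2$ when $h\ge2$;*

*(c) $r>\frac\beta8\,h\,p^{-1}d^{-1/(h-1)}$ when $2\le h\le L$.*

**Proof** Use the list in which all $2C$ items are independent.

(a) By (A), with probability more than $1/2$ we have $Y_i\subset O(X_i)$ for all $i$. By (B) and Markov's inequality, with probability more than $3/4$ we have $\sum_i|O(X_i)\setminus Y_i|\le2C$. With probability at least $7/8$ the network has at most $32nd$ edges. So with probability more than $1/8$, the network has at most $32nd$ edges and some configuration satisfies

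$$\sum_i|O(X_i)|\le(r+2)C\qquad\text{and}\qquad Y_i\subset O(X_i)\ \text{ for all }i. \tag{7}$$

Condition on such a network, on the $X_i$, and on the random bits of the mechanism. There are at most $2^{34bnd}$ configurations, and each determines the sets $O(X_i)$. For a configuration satisfying the first part of (7), the probability over the $Y_i$ of the second part is at most

$$\prod_i\left(\frac{|O(X_i)|}n\right)^r\le\left(\frac{r+2}n\right)^{rC},$$

by the inequality of arithmetic and geometric means. Hence $2^{34bnd}((r+2)/n)^{rC}\ge1/8$, which is (a).

(b), (c) Form the sets $S_j$ from $X_1$. Suppose that one of the stated inequalities fails. We claim that Proposition 3(i) then implies $|S_{t-1}|\le\beta L/p$.

If (b) fails with $h=1$, then $|S_{j+1}|\le17d|S_j|$. So $|S_{t-1}|\le r(17d)^{t-1}\le\beta L/p$.

If (b) fails with $h\ge2$, then $|S_j|\le\beta\rho_{t-j}$ for all $j<t$. This holds for $j=0$, and the inductive step is

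$$|S_{j+1}|\le\beta\rho_t/2+8\beta^2g(\rho_{t-j})\le\beta\rho_{t-j-1}.$$

The claim follows because $\rho_1=L/p$.

If (c) fails, then $|S_j|\le2r\le\beta L/p$ for all $j$. The inductive step uses $h!\ge(h/e)^h$, which gives

$$\frac{16n(2pr)^h}{h!}\le r\cdot\frac{32ed}h\left(\frac{2epr}h\right)^{h-1}\le r\cdot16e\left(\frac{e\beta}4\right)^{h-1}\le r .$$

This proves the claim. By Proposition 3(ii), with probability at least $3/4$ the set $S_t$ misses at least $n^{1-\epsilon/2}/4$ basis neurons. Now $O(X_1)\subset S_t$ whatever the configuration, and $Y_1$ is independent of $S_t$. Therefore $\mathbb E|Y_1\setminus O(X_1)|\ge\frac3{16}n^{-\epsilon/2}$. Condition (A) then gives $C<3n^{\epsilon/2}$, a contradiction. ∎

By considering separately $r\le n^{1-\epsilon/2}$ and larger $r$, we see that $r\ln\frac n{r+2}=\Omega(\min(rL,n^{1-\epsilon/2}))$. So part (a) has the following consequence:

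$$\text{if } r\ge x \text{ and } 0<x\le Ln^{1-\epsilon},\ \text{ then }\ C=O\big(nd/(xL)\big). \tag{8}$$

**Corollary 2.1** *For $d\ge n^\epsilon$ we have $C^*=O(\Gamma)$, uniformly in $h$ and $t$.*

**Proof** Since $\Gamma\ge d^2/L^2\ge3n^{\epsilon/2}$, we may assume that (b) applies. We claim that $r=\Omega(\max(1,\rho_t))$. This is immediate if $\rho_t\le1$ or $h\ge2$. If $h=1$ and $\rho_t>1$, then $d^t<nL$, so $t\le2/\epsilon$ and the factor $17^{1-t}$ is bounded below. Now apply (8). ∎

**Corollary 2.2** *For all $L^2\le d\le n^{1-\epsilon}$ we have $C^*=O(nd/L)$. Capacity of this order requires $t=\Omega(L/\ln d)$.*

**Proof** The first claim is (8) with $x=1$. If $C=\Omega(nd/L)$, then (a) forces $r=O(1)$. Every $(h,t)$-mechanism is a $(1,t)$-mechanism, so (b) gives $(17d)^t=\Omega(nL)$. ∎

**Corollary 2.3** *For $d\ge n^\epsilon$, $2\le h\le L$ and every $t$, we have $C^*=O(d^{2+1/(h-1)}/(hL))$. If $h=\Theta(L)$ then $C^*=\Theta(d^2/L^2)$.*

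**Proof** The first bound exceeds $3n^{\epsilon/2}$, so it follows from (c) and (8). For $h=\Theta(L)$, apply it with $\min(h,\lfloor L\rfloor)$ in place of $h$ to get $O(d^2/L^2)$. The Basic Mechanism matches this when $c$ is small enough that $k\ge h$. ∎

Bounded precision matters only up to a logarithmic factor for threshold circuits with fixed $t$. By Sauer's lemma, a threshold unit with $f$ inputs and arbitrary real weights responds to $C$ given input vectors in at most $(C+1)^{f+1}$ ways. Counting these responses at each unit and each step, instead of counting configurations, proves (a) with $b$ replaced by $O(t\log(C+1))$.

## XII. Realizing Associations in Designed Networks: Possibilities and Limitations

A *designed network* is any graph on the same $2n$ neurons with all in-degrees and out-degrees at most $d$. It may be drawn from any distribution independent of the items. In this section $d\ge n^\epsilon$, and we write $z=\min(d^{t-1},n)$.

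Design helps because $h$ relays with identical connections can imitate one relay with strong outgoing synapses. This device is unavailable at the first step, since the items are random.

**Theorem 3** *For fixed $h$ and $t$, some designed network supports an $(h,t)$-mechanism of exact capacity $\tilde\Omega(\min\{nd,\ d^2z^{1/h}\})$.*

**Proof** For $t=1$ use the Basic Mechanism. Otherwise apply Theorem 1 with $\ell=t-1$, $h_1=h$, and $h_j=1$ for $j\ge2$. For $1\le j\le\ell$ take

$$n_j=\left\lfloor\frac n{ht}\right\rfloor,\qquad a_j=\left\lceil\max\big(a(L/d)^{\ell-j},L^2\big)\right\rceil,$$

and take $r=\lceil L\max(1,p^{-1}(a_1/n)^{1/h})\rceil$.

Every $a_j$ is $o(n)$. Also $n(pr)^h\ge La_1$, and $da_{j-1}\ge La_j/2$ for $j\ge2$. So (i) follows from Proposition 2(ii). Each $\xi_j$ is $O(\eta)+o(1)$, so (iii) holds for small $\eta$. Since $n/a_1=\tilde\Theta(z)$, equation (5) gives the stated capacity.

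Now delete all unused edges and relays. Replace each neuron of $V_1,\dots,V_{\ell-1}$ by $h$ copies, and each edge by all edges between the copies of its ends. Give every fixed edge weight $1/h$. A copy fires exactly when its original did, and at most $n$ relays are used.

By Proposition 1(iii), all degrees are at most $8hd$, except with probability at most $4ne^{-8d}$. In that exceptional case delete all edges. Carrying out the construction with $d/(8h)$ in place of $d$ meets the degree bound and changes the capacity by a constant factor. ∎

**Theorem 4** *For all $h$ and $t$, every $(h,t)$-mechanism on a designed network has capacity $O(\min\{nd,\ d^2z^{1/h}\}/L)$.*

**Proof** Assume $C\ge2$, and use independent items. Let $F$ be the set of neurons with at least $h$ in-neighbors in $X_1$. By the bound on in-degrees, $\mathbb E|F|\le2n\,d^h(r/n)^h=2n(pr)^h$.

A neuron of $S_{j+1}\setminus X_1$ either lies in $F$ or has an in-neighbor in $S_j\setminus X_1$. So every neuron of $S_t\setminus X_1$ can be reached from $F$ along at most $t-1$ edges. By the bound on out-degrees, $|S_t\setminus X_1|\le2z|F|$.

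Since $Y_1$ is independent of $S_t$, condition (A) gives $\mathbb E|V\setminus S_t|<n/4$. Hence $\mathbb E|S_t\setminus X_1|>n/4$. Combining these bounds gives $(pr)^h>1/(16z)$, and so $r\ge\max(1,p^{-1}z^{-1/h}/16)$.

The proof of Theorem 2(a) used only the number of edges of the network. So (8) applies and completes the proof. ∎

## XIII. Conclusion

For fixed recall time and synaptic strength, and polynomial degree, the composable capacity of a sparse random network is now known to within constant factors. It is attained with one layer of modifiable binary synapses and a one-shot local rule. Offline learning, inhibition and recurrence cannot improve its order.

Some gaps remain. For fixed $h\ge2$ and unbounded $t$, our bounds can differ by a factor of up to $\log^5n$ when $d=n^{1-1/h+o(1)}$. We have not matched the upper bound when $h$ tends to infinity more slowly than $\log n$. All the results are asymptotic, and we make no numerical claim at cortical sizes.

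The limitations assume that the network is silent apart from the activity that the trigger causes. Background activity would bring neurons closer to threshold, but it would also introduce noise for a cascade to amplify. How far it can substitute for strong synapses is a natural next question.
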